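\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\ii}{\mathrm i}

\begin{document}

\title[One Shape Determines Its History]{One Shape Determines Its History:\\ Exact Inference for Landmark Dynamics\\ with Gaussian Transport Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We study the stochastic shape model of Arnaudon, Holm and Sommer in dimension $d\ge2$. The metric kernel is Gaussian, and the momentum is carried by finitely many points of a prescribed countable set. There are finitely many Gaussian noise fields of a common width, subject to rank conditions that hold for the usual grids. The parameters are unknown and drawn from an arbitrary prior.

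We prove that one shape, observed at one time, almost surely determines the whole path of the noise, all intermediate deformations, the noise covariance, the initial momentum and, if this momentum is non-zero, the width of the metric kernel. The observation can be the exact, unlabelled image of a known generic smooth closed hypersurface, or a sequence of labelled landmarks dense in an open set. Consequently, distinct models have mutually singular laws, and landmark bridges collapse to a single path as such landmarks are added with zero momentum.

For zero initial momentum we prove two further results. Two independent shapes determine an unknown generic template, and the dense landmark sequence determines the driving path for a Baire generic known family of at least four Schwartz noise fields. No stability estimate is claimed.
\end{abstract}

\section{Introduction}

The aim of this work is to find out how much a randomly deformed shape reveals about the process that deformed it. We use the stochastic version of Large Deformation Diffeomorphic Metric Mapping (LDDMM) introduced by Arnaudon, Holm and Sommer \cite{AHS}, which builds on the transport noise of \cite{Holm}. In this model, a template is carried by the flow
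\begin{align}
  dg_t(x)=u_t(g_t(x))\,dt+\sum_{l=1}^J\sigma_l(g_t(x))\circ dW^l_t\,,\qquad g_0(x)=x\in\R^d\,.
  \label{flow}
\end{align}
The velocity $u_t=K*m_t$ is generated by the landmark momentum $m_t=\sum_{i=1}^Np_i(t)\delta_{q_i(t)}$, where
\begin{align}
\begin{split}
  dq_i&=u_t(q_i)\,dt+\sum_l\sigma_l(q_i)\circ dW^l_t\,,\\
  dp_i&=-Du_t(q_i)^Tp_i\,dt-\sum_lD\sigma_l(q_i)^Tp_i\circ dW^l_t\,.
\end{split}
\label{landmarks}
\end{align}
Shapes are observed only at a final time $T$. In \cite{AHS}, the noise fields and the initial momentum are estimated from many independent copies of a finite landmark configuration. One method matches moments. The other treats the trajectories as missing data and samples them with diffusion bridges. Inference for infinite dimensional shapes is left open there, and estimation of the template is proposed as an extension.

Subsequent work has developed bridges for landmarks \cite{AMSS} and for infinite dimensional shape processes \cite{Baker}. A recent account, with applications to evolutionary biology, is \cite{SYB}. These methods sample the distribution of the past given the final shape.

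We show that, for the Gaussian model of \cite{AHS} and a fully observed generic shape, this distribution is a point mass. The final shape contains the entire past together with the parameters of the model. Theorem~\ref{main} states this for $d\ge2$, Gaussian noise fields of a common width, and an arbitrary prior on the parameters, under Assumptions~\ref{A1} and~\ref{A2} below. No point correspondences are needed when the template is a generic smooth closed curve in the plane or surface in space.

The theorem has three consequences for inference in the continuum. First, the noise covariance and the initial momentum can be estimated consistently from a sample of size one, for almost every parameter under the prior. Second, there is no likelihood function on the space of shapes, because distinct models have mutually singular laws. Third, when the momentum vanishes, two shapes determine their common ancestor exactly, and the shapes at the leaves of a tree determine the unrooted tree and all ancestral shapes.

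Recovering a driving signal from its effects is a familiar problem in rough path theory. Bailleul and Diehl \cite{BD} recover it from the flow observed on small time intervals, and \cite{MPPZ} treats the observation of a whole trajectory. The signature at one time also determines the signal: up to tree-like equivalence by \cite{HL,BGLY}, and almost surely for multidimensional Brownian motion by \cite{LQ}. However, a fixed equation does not display its signature term by term, because iterated vector fields on $\R^d$ satisfy universal linear relations. Gl\"uckstad, Mu\c{c}a Cirone and Teichmann \cite{GMT} analyse this obstruction. For specially chosen known fields, they recover the signature up to order $n$ from the terminal flow in dimension $d\ge n-1$. Here the dimension is fixed, the fields are unknown, and the drift depends on the past of the noise.

Since the noise has finite rank and is analytic in space, $g_T$ has no small-scale roughness from which to read information. We look instead at large distances, where $g_T(x)-x$ has an expansion in Gaussians whose coefficients are entire functions. At imaginary arguments, the contributions of the momentum oscillate and become of lower order. What remains are line integrals along a family of $d$-dimensional projections of $W$. Correlating nearby projections at high frequency gives the occupation measure of a projection of $W$ of dimension at least four. Such a projection is a simple curve, so its occupation measure determines it. The momentum is recovered last, from the first term of the expansion that the noise does not explain.

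The expansion is a stochastic Taylor expansion in the manner of Azencott \cite{Az}, with the Gaussian tails as small parameters. The line integrals are values of the stochastic currents of \cite{FGGT}, and moments of the same form occur in the centre problem for the Abel equation \cite{BFY}.

\subsection*{Plan of this work}

Section~\ref{sec:model} describes the model and states the reconstruction theorem. Its proof occupies sections~\ref{sec:far}, \ref{sec:noise} and~\ref{sec:momentum}, which treat the far field, the noise and the momentum. Section~\ref{sec:consequences} derives the results on likelihoods, bridges, unknown templates and generic noise fields. The appendices contain the estimates for the expansion and the proofs of two preparatory lemmas.

\section{Stochastic Landmark Dynamics and Shape Observations}\label{sec:model}

In this section, we specify the parameters and the data, and make precise what it means for the data to determine the history. The dimension $d\ge2$ and the time $T>0$ are fixed and known.

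\subsection{The Noise Fields}

We take
\begin{align}
  K(x)=e^{-|x|^2/(2\alpha^2)}\,,\qquad
  \sigma_l(x)=\sum_{\delta}\lambda_{l,\delta}\,e^{-|x-\delta|^2/(2r^2)}\,,
  \label{fields}
\end{align}
where the sum runs over finitely many centres $\delta\in\R^d$ and $\lambda_{l,\delta}\in\R^d$. In \cite{AHS}, each field has a single centre. Let $\Sigma(q,p)$ be the $2d\times J$ matrix with columns $(\sigma_l(q),-D\sigma_l(q)^Tp)$. This is the diffusion matrix of one landmark in \eqref{landmarks}.

\begin{assumption}\label{A1}
The matrix $\Sigma(q,p)$ has rank at least four at some $(q,p)$, and the vectors $\sigma_l(q)$ span a space of dimension at least two at some $q$.
\end{assumption}

We also fix a countable set $\Lambda\subset\R^d$ of possible carriers of momentum, for example a grid of control points or $\mathbb Q^d$.

\begin{assumption}\label{A2}
Either $m_0=0$, or the $q_i(0)$ are distinct points of $\Lambda$ and the vectors $\sigma_l(q)$ span $\R^d$ at every $q$.
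\end{assumption}

When $m_0=0$ the kernel plays no role, and we set $N=0$ and $\alpha=1$.

\begin{remark}[Grids of noise fields]\label{grids}
Suppose that $\sigma_l$ has a single centre $\delta_l$ and amplitude $\lambda_l$. The $l$-th column of $\Sigma(q,p)$ is then a positive multiple of
\[
\big(\lambda_l,\ r^{-2}(p\cdot\lambda_l)(q-\delta_l)\big)\,.
\]
Suppose also that three parallel non-zero amplitudes occur at non-collinear centres. If $p$ is not orthogonal to them, their columns span a space containing two independent vectors of the form $(0,\delta_l-\delta_{l'})$. The rank is therefore at least $2+\dim\operatorname{span}\{\lambda_l\}$. In particular, all the rank conditions hold for a non-collinear grid with a field in each coordinate direction at each node, such as the Gaussian arrays in section~5.1 of \cite{AHS}.
\end{remark}

The next lemma is proved in Appendix~\ref{app:lemmas}.

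\begin{lemma}\label{existence}
For the fields \eqref{fields}, the system \eqref{landmarks} does not explode. Almost surely, $g_T$ is a real analytic diffeomorphism of $\R^d$.
\end{lemma}

\subsection{Parameters and Observations}

Let $\theta$ collect $J,N,r,\alpha$, the centres, the amplitudes and the initial conditions. We call $\theta$ \emph{admissible} if both assumptions hold. We allow $\theta$ to be random and independent of $W$, with any prior on admissible values. A known parameter corresponds to a Dirac prior.

The flow depends on the fields and the Brownian motions only through the noise path $V$, whose law is given by the covariance $Q$:
\[
  V_t(x)=\sum_l\sigma_l(x)W^l_t\,,\qquad Q(x,y)=\sum_l\sigma_l(x)\sigma_l(y)^T\,.
\]
The objects to be recovered are thus the \emph{model} $\vartheta=(r,Q,\alpha,m_0)$ and the \emph{history} $H=(V_t,g_t)_{0\le t\le T}$. Spaces of continuous functions carry the topology of locally uniform convergence, $m_0$ is regarded as a point of $(\R^d)^\Lambda$, and compact sets carry the Hausdorff metric.

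We say that a random element $X$ \emph{determines} a random element $Y$ if $Y=\Phi(X)$ almost surely for some Borel map $\Phi$. This relation is transitive, and it is preserved when $Y$ is a limit in probability of variables determined by $X$. All our spaces are standard Borel, so the following criterion applies.

\begin{lemma}\label{determine}
Suppose that $X(\omega)=X(\tilde\omega)$ implies $Y(\omega)=Y(\tilde\omega)$ for all $\omega,\tilde\omega$ in a Borel set of full measure. Then $X$ determines $Y$.
\end{lemma}

\begin{proof}
Draw $\omega$ and $\tilde\omega$ conditionally independently given $X$. Both lie in the set almost surely, so $Y(\omega)=Y(\tilde\omega)$ almost surely. Hence the conditional law of $Y$ given $X$ is almost surely a point mass.
\end{proof}

Below, \emph{two outcomes} always means two points of a set of full measure on which the almost sure statements obtained so far hold. Their parameters may differ, and we mark the second with a tilde. Solutions and stochastic integrals are taken jointly measurable in $(\theta,W)$. It is then enough to prove almost sure statements and convergence in probability for each fixed $\theta$, with constants depending on $\theta$.

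A sequence $(x_n)$ in $\R^d$ is a \emph{set of uniqueness} if no non-zero real analytic function on $\R^d$ vanishes on it. Any sequence dense in an open set is an example. A compact set $S$ is \emph{rigid} if the identity is the only real analytic diffeomorphism of $\R^d$ that maps $S$ onto itself. Some such condition is needed to recover a map from an unlabelled shape. We prove in Appendix~\ref{app:lemmas} that it holds generically.

\begin{lemma}\label{rigid}
Let $M$ be a closed manifold of dimension $d-1$. For a residual set of smooth embeddings $\gamma:M\to\R^d$, the set $\gamma(M)$ is rigid and every sequence dense in it is a set of uniqueness.
\end{lemma}

\subsection{The Reconstruction Theorem}

\begin{theorem}\label{main}
Let $d\ge2$, and let $\theta$ have an arbitrary prior on admissible parameters. Each of the following observations determines the model $\vartheta$ and the history $H$:
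\begin{enumerate}[\rm(a)]
\item the diffeomorphism $g_T$;
\item the labelled landmarks $(g_T(x_n))_{n\ge1}$, for a fixed set of uniqueness $(x_n)$;
\item the unlabelled shape $g_T(S)$, for a fixed rigid template $S$.
\end{enumerate}
\end{theorem}

If the $\sigma_l$ are known and linearly independent, then $V$ in turn determines $W$. We prove the theorem in the next three sections.

\section{The Deformation Far from the Shape}\label{sec:far}

We start by expanding $g_T$ at infinity and separating the noise from the momentum. Put $a=r^{-2}$, $b=\alpha^{-2}$, and
\[
  f_l(x)=e^{a|x|^2/2}\sigma_l(x)\,,\qquad B_t(x)=\sum_lf_l(x)W^l_t\,,\qquad \mu=\int_0^Tm_t\,dt\,.
\]
Each $f_l$ is a finite combination of exponentials $e^{z\cdot x}$ with $z\in\R^d$, and $\mu$ is a compactly supported vector measure. We write $\mathbb A=\{y\in\R^d:1\le|y|\le2\}$.

\begin{proposition}\label{expansion}
There are random entire maps $Y_{k,j}:\C^d\to\C^d$ of exponential type, indexed by $k,j\ge0$ with $k+j\ge1$, which have the following properties.
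\begin{enumerate}[\rm(i)]
\item Almost surely, for every $\rho>0$ there is $\rho'>\rho$ such that
\[
\int_{\R^d}\Big|g_T(x)-x-\sum_{ka+jb\le\rho}e^{-(ka+jb)|x|^2/2}\,Y_{k,j}(x)\Big|^2e^{\rho'|x|^2}dx<\infty\,.
\]
\item The pair $(a,B)$ determines $Y_{k+1,0}$. This map is a finite sum $\sum_zP_{k,z}(x)e^{z\cdot x}$, with $z\in\R^d$ and polynomials $P_{k,z}$ of degree at most $k$. Their homogeneous parts $P^{\rm top}_{k,z}$ of degree $k$ satisfy, for $\xi,x\in\R^d$,
\begin{align}
  \sum_zP^{\rm top}_{k,z}(\xi)\,e^{z\cdot x}=(-a)^k\int_0^T\big(\xi\cdot B_t(x)\big)^k\circ dB_t(x)\,.
  \label{top}
\end{align}
\item $Y_{0,1}(x)=\int e^{bx\cdot y-b|y|^2/2}\,\mu(dy)$. If $m_0=0$, then $Y_{k,j}=0$ for all $j\ge1$.
\item If $j\ge1$, then $R^{-k}\|Y_{k,j}(\ii R\,\cdot)\|_{L^2(\mathbb A)}\to0$ in probability as $R\to\infty$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:expansion}. The index $k$ counts factors of the noise and $j$ counts factors of the velocity. Different pairs $(k,j)$ can have the same rate of decay, so we set
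\[
E_\rho=\sum_{ka+jb=\rho}Y_{k,j}\,,
\]
with $E_\rho=0$ if the sum is empty.

\begin{lemma}\label{unique}
Two outcomes with the same $g_T$ have the same $E_\rho$ for every $\rho>0$.
\end{lemma}

\begin{proof}
Only finitely many rates occur in a bounded interval. If the claim fails, there is thus a least $\rho$ for which $D=E_\rho-\tilde E_\rho$ is non-zero. Subtracting the two instances of (i) gives
\[
\int|D(x)|^2e^{\epsilon|x|^2}dx<\infty
\]
for some $\epsilon>0$. The Fourier transform of $D$ is therefore entire. On the other hand, $D$ is square integrable and of exponential type, so its Fourier transform has compact support by the Paley--Wiener theorem \cite[Chapter III.4]{SW}. Hence $D=0$, a contradiction.
\end{proof}

\begin{proposition}\label{currents}
The map $g_T$ determines $a$ and, for each $\xi,x\in\R^d$, the integral
\[
  M(\xi,x)=\int_0^Te^{\ii\xi\cdot B_t(x)}\circ dB_t(x)\,.
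\]
\end{proposition}

\begin{proof}
Choose a deterministic sequence $R_n\to\infty$ along which (iv) holds almost surely for all $k\ge0$ and $j\ge1$. For any finite family of polynomials $P_z$, the Riemann--Lebesgue lemma gives
\begin{align}
  \lim_{R\to\infty}\int_{\mathbb A}\Big|\sum_zP_z(y)e^{\ii Rz\cdot y}\Big|^2dy=\sum_z\int_{\mathbb A}|P_z(y)|^2dy\,.
  \label{RL}
\end{align}

If $\rho<a$, only terms with $k=0$ contribute to $E_\rho$, so $E_\rho(\ii R_n\cdot)\to0$ in $L^2(\mathbb A)$. The coefficient $E_a$ contains in addition $Y_{1,0}=B_T$, which is almost surely a non-zero sum of exponentials. By \eqref{RL}, $a$ is the least $\rho$ for which $E_\rho(\ii R_n\cdot)$ does not tend to zero. Lemma~\ref{unique} now shows that two outcomes with the same $g_T$ have the same $a$.

Every term $Y_{k',j}$ of $E_{(k+1)a}$ other than $Y_{k+1,0}$ has $j\ge1$ and $k'\le k$. By (ii) and (iv),
\[
  R_n^{-k}E_{(k+1)a}(\ii R_ny)-\ii^k\sum_zP^{\rm top}_{k,z}(y)e^{\ii R_nz\cdot y}\longrightarrow0\quad\text{in }L^2(\mathbb A)\,.
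\]
Subtracting these relations for the two outcomes and using \eqref{RL}, we obtain $P^{\rm top}_{k,z}=\tilde P^{\rm top}_{k,z}$ for all $z$. Thus $g_T$ determines the integrals in \eqref{top}. Finally,
\[
M(\xi,x)=\sum_{k\ge0}\frac{\ii^k}{k!}\int_0^T\big(\xi\cdot B_t(x)\big)^k\circ dB_t(x)\,.
\]
For fixed $\theta$, this series converges in $L^2$, because Gaussian moment bounds give the $k$-th integral a norm of at most $C^{k+1}\sqrt{k!}$.
\end{proof}

\section{Recovering the Noise}\label{sec:noise}

The function $M(\cdot,x)$ is the Fourier transform of the current carried by the curve $B(x)$. For $d=2$ or $3$, this curve has self-intersections, and the current does not directly show the order in which its parts are traversed. We gain additional dimensions by varying $x$.

Let $f(x)$ be the $d\times J$ matrix with columns $f_l(x)$, and put $\kappa(\xi,x)=f(x)^T\xi$. Then $\xi\cdot B_t(x)=\kappa(\xi,x)\cdot W_t$. Call $(\xi,x)$ \emph{regular} if
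\[
\kappa(\xi,x)\ne0\,,\qquad \operatorname{rank}f(x)\ge2\,,\qquad \operatorname{rank}D\kappa(\xi,x)\ge4\,,
\]
where $D$ is the derivative in both variables. The columns of $D\kappa^T$ are
\[
(f_l,Df_l^T\xi)=e^{a|x|^2/2}\big(\sigma_l,\ D\sigma_l^T\xi+a(\xi\cdot\sigma_l)x\big)\,,
\]
so $D\kappa(\xi,x)$ has the same rank as $\Sigma(x,\xi)$. By Assumption~\ref{A1} and analyticity, the regular points form an open dense set. At a regular point,
\begin{align}
  X_t=D\kappa(\xi,x)^TW_t=\big(B_t(x),\ \nabla_x(\xi\cdot B_t(x))\big)\in\R^{2d}
  \label{X}
\end{align}
is a non-degenerate Brownian motion in a subspace of dimension at least four.

\begin{lemma}\label{correlation}
Fix $\theta$ and a regular point $(\xi,x)$. There is $c>0$ such that, for every $h=(h_1,h_2)\in\R^{2d}$,
\begin{align}
  \frac1n\sum_{R=1}^nM\Big(R\xi+h_1,\,x+\frac{h_2}R\Big)\cdot\overline{M(R\xi,x)}\ \longrightarrow\ c\int_0^Te^{\ii h\cdot X_t}\,dt
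  \label{corr}
\end{align}
in $L^1$ as $n\to\infty$.
\end{lemma}

\begin{proof}
For a non-zero $v\in\R^J$, let $\Pi_v$ be the orthogonal projection onto $v^\perp$. The processes $v\cdot W$ and $\Pi_vW$ are independent, and therefore
\begin{align}
  \int_0^Te^{\ii v\cdot W_t}\circ dW_t=\int_0^Te^{\ii v\cdot W_t}\,\Pi_v\,dW_t-\frac{\ii v}{|v|^2}\big(e^{\ii v\cdot W_T}-1\big)\,,
  \label{split}
\end{align}
with an It\^o integral on the right. Write $\kappa=\kappa(\xi,x)$, $\beta_t=\kappa\cdot W_t$ and $Z_t=f(x)\Pi_\kappa W_t$. We apply \eqref{split} with
\[
v=\kappa(R\xi+h_1,x+h_2/R)=R\kappa+D\kappa(\xi,x)h+O(R^{-1})\,.
\]
Since $\Pi_v=\Pi_\kappa+O(R^{-1})$, the It\^o isometry shows that $M(R\xi+h_1,x+h_2/R)$ differs by $O(R^{-1})$ in $L^2$ from
\[
  M_R(h)=\int_0^Te^{\ii R\beta_t}e^{\ii h\cdot X_t}\,dZ_t\,.
\]
These variables are bounded in $L^2$, so it suffices to average $M_R(h)\cdot\overline{M_R(0)}$.

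Add the whole path $\beta$ to the filtration at time zero. As $\beta$ is independent of $\Pi_\kappa W$, the process $Z$ remains a Brownian motion and the integrals $M_R(h)$ are unchanged. Put $c=\operatorname{tr}(f(x)\Pi_\kappa f(x)^T)$, which is positive because $f(x)$ has rank at least two. Put also $D_n(u)=n^{-1}\sum_{R=1}^ne^{\ii Ru}$. It\^o's product formula gives
\begin{align*}
\frac1n\sum_{R=1}^nM_R(h)\cdot\overline{M_R(0)}
&=c\int_0^Te^{\ii h\cdot X_t}dt
+\int_0^Te^{\ii h\cdot X_t}\Big(\int_0^tD_n(\beta_t-\beta_s)\,dZ_s\Big)\cdot dZ_t\\
&\quad+\int_0^T\Big(\int_0^tD_n(\beta_s-\beta_t)e^{\ii h\cdot X_s}dZ_s\Big)\cdot dZ_t\,.
\end{align*}
All integrands are adapted to the enlarged filtration. By two applications of the isometry, each double integral has second moment at most
\[
C\int_0^T\!\!\int_0^t\E|D_n(\beta_t-\beta_s)|^2\,ds\,dt\,.
\]
We have $|D_n|\le1$ and $D_n(u)\to0$ for $u\notin2\pi\mathbb Z$, while $\beta_t-\beta_s$ has a density. The bound tends to zero by dominated convergence.
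\end{proof}

\begin{proposition}\label{noise}
The map $g_T$ determines $r$, the noise path $V$ and the covariance $Q$.
\end{proposition}

\begin{proof}
Choose a subsequence along which, almost surely, \eqref{corr} holds for all rational $h$ and all rational $(\xi,x)$ that are regular for $\theta$. Brownian motion in dimension at least four almost surely has no double points \cite{DEK}. We may thus assume that all the corresponding curves $X$ are injective.

Take two outcomes with the same $g_T$, and a rational point $(\xi,x)$ that is regular for both. By Proposition~\ref{currents}, the left-hand sides of \eqref{corr} agree. Taking $h=0$ gives $c=\tilde c$. The other values of $h$ then show that $X$ and $\tilde X$ have the same occupation measure.

In particular, these two simple curves have the same range, and both start at the origin. The map $\tilde X^{-1}\circ X$ is a homeomorphism of $[0,T]$ that fixes $0$ and preserves Lebesgue measure, so it is the identity. By \eqref{X}, $B_t(x)=\tilde B_t(x)$ for all $t$.

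The points $x$ obtained in this way are dense, so $B=\tilde B$. Since $a=\tilde a$, we also have $V=\tilde V$. Finally, $TQ(x,y)$ is the quadratic covariation of $V(x)$ and $V(y)$ on $[0,T]$.
\end{proof}

\section{Recovering the Momentum}\label{sec:momentum}

Once the noise is known, the expansion gives the time integral $\mu$ of the momentum. The next lemma extracts $m_0$ from it. Put
\[
A(x)=Q(x,x)\,,\qquad \mathcal A\phi=\tfrac12\operatorname{tr}(AD^2\phi)\,.
\]
Choose a smooth function $\chi:\R\to[0,1]$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. For $x_*\in\R^d$, define
\[
  \phi_n(x)=\chi\Big(\frac1n\log\log\frac1{|x-x_*|}\Big)\quad\text{for }0<|x-x_*|<1\,.
\]
We extend $\phi_n$ smoothly by $1$ at $x_*$ and by $0$ elsewhere. The supports of these functions shrink to $x_*$.

\begin{lemma}\label{atom}
For each $x_*\in\R^d$, we have $\int\mathcal A\phi_n\,d\mu\to-m_0(\{x_*\})$ in probability.
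\end{lemma}

\begin{proof}
Fix $\theta$ with $m_0\ne0$, the other case being trivial. Let
\begin{align}
\tau=T\wedge\inf\big\{t:\max_i(|q_i(t)|+|p_i(t)|)\ge L\big\}\,.
\label{tau}
\end{align}
By Lemma~\ref{existence}, the probability that $\tau=T$ tends to one as $L\to\infty$. It is therefore enough to work up to $\tau$. For one landmark $(q,p)$, It\^o's formula gives
\begin{align}
\begin{split}
\int_0^\tau p\,\mathcal A\phi_n(q)\,dt&=\phi_n(q_\tau)p_\tau-\phi_n(q_0)p_0-\int_0^\tau p\,\big(\nabla\phi_n(q)\cdot dq\big)\\
&\quad-\int_0^\tau\phi_n(q)\,dp-[\phi_n(q),p]_\tau\,.
\end{split}
\label{ito}
\end{align}
Here $dq$ and $dp$ are It\^o differentials with bounded coefficients. The last three terms thus tend to zero in probability if
\begin{align}
\int_0^\tau\big(\phi_n^2+|\nabla\phi_n|^2\big)(q_t)\,dt\to0\quad\text{in probability}\,.
\label{energy}
\end{align}

By Assumption~\ref{A2}, $A$ is uniformly positive on the ball of radius $L$. Girsanov's theorem removes the drift of $q$ up to $\tau$ by an equivalent change of measure, which does not affect convergence in probability. Under the new measure, $q$ agrees up to $\tau$ with a uniformly elliptic diffusion whose coefficients have bounded derivatives of all orders. Such a diffusion is obtained by adding independent noise outside the ball. Its transition density is at most $Ct^{-d/2}e^{-|x-q_0|^2/(Ct)}$ for $t\le T$, see \cite[Chapter 1]{Fr}.

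Whether or not $q_0=x_*$, the time integral of this bound is at most $Cs^{2-d}\log(1/s)$ for small $s=|x-x_*|$. The expectation of the integral in \eqref{energy} is consequently at most
\[
o(1)+\frac C{n^2}\int_0^1\chi'\Big(\frac1n\log\log\frac1s\Big)^2\frac{ds}{s\log(1/s)}=o(1)+O(n^{-1})\,.
\]
This proves \eqref{energy}. The existence of a density also gives $\phi_n(q_T)\to0$ almost surely on $\{\tau=T\}$. Since $\phi_n(q_0)\to1_{\{q_0=x_*\}}$, summing \eqref{ito} over the landmarks proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
By Proposition~\ref{noise}, $g_T$ determines $a$, $B$ and $Q$. It therefore determines all the terms $Y_{k,0}$. By Lemma~\ref{unique}, two outcomes with the same $g_T$ have the same coefficients
\[
E'_\rho=\sum_{ka+jb=\rho,\ j\ge1}Y_{k,j}\,.
\]
If $m_0=0$, all of these vanish. If $m_0\ne0$, then $\mu\ne0$ almost surely by Lemma~\ref{atom}. In that case $E'_\rho=0$ for $\rho<b$, while $E'_b=Y_{0,1}$ is the Laplace transform, evaluated at $bx$, of the non-zero measure $e^{-b|y|^2/2}\mu(dy)$. Hence $g_T$ determines $b$ and $\mu$. Applying Lemma~\ref{atom} at the countably many points of $\Lambda$ shows that it determines $m_0$, and thus $\vartheta$.

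Next, consider the Euler scheme for the It\^o form of \eqref{flow}--\eqref{landmarks}. It uses only $\alpha$, $m_0$, the increments of $V$ and $DV$, and It\^o corrections that are expressed through derivatives of $Q$. It converges in probability, since the coefficients are smooth and the solution does not explode. So $(\vartheta,V)$ determines $H$, which proves (a).

By Lemma~\ref{existence}, $g_T$ is analytic. Two such maps that agree on a set of uniqueness are equal, which reduces (b) to (a). If $g_T(S)=\tilde g_T(S)$, then $g_T^{-1}\circ\tilde g_T$ is an analytic diffeomorphism preserving $S$. It is the identity when $S$ is rigid, which reduces (c) to (a).
\end{proof}

\section{Consequences for Inference}\label{sec:consequences}

We now apply the theorem to the statistical questions raised in \cite{AHS}, and then show that recovery of the path is not special to Gaussian fields.

\subsection{Likelihoods and Diffusion Bridges}

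\begin{corollary}\label{singular}
Admissible parameters with different models $\vartheta$ give mutually singular laws for each observation in Theorem~\ref{main}. In particular, no $\sigma$-finite measure dominates the laws of uncountably many different models.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{main} to the uniform prior on two parameters. The preimages of their two models under the reconstruction map are disjoint sets, which carry the respective laws. A $\sigma$-finite measure can dominate only countably many mutually singular probability measures.
\end{proof}

The next result allows for measurement errors. Its proof is Doob's martingale argument for posterior consistency \cite{Doob}.

\begin{corollary}\label{collapse}
Let $(x_n)$ be a set of uniqueness consisting of distinct points, none of them isolated. Let $v_n=g_T(x_n)+\epsilon_n$, where the errors are i.i.d., integrable, centred and independent of $(\theta,W)$. For any prior on admissible parameters, the conditional law of $(\vartheta,H)$ given $v_1,\dots,v_n$ almost surely converges weakly to the point mass at the true value.
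\end{corollary}

\begin{proof}
For each $m$, average the $v_n$ along a subsequence for which $x_n\to x_m$. The averages converge almost surely to $g_T(x_m)$. Hence $(v_n)_{n\ge1}$ determines $(\vartheta,H)$. Now apply the martingale convergence theorem to a countable convergence-determining family of bounded continuous functions of $(\vartheta,H)$.
\end{proof}

\begin{remark}[Collapse of the bridges]
Landmarks with zero momentum follow the flow without affecting it. Take a known parameter and $\epsilon_n=0$, and let the sequence begin with the points $q_i(0)$. For $n\ge N$, the conditional law of the landmark trajectories is then the diffusion bridge of section~3.3 of \cite{AHS}. As landmarks are added, the associated deformation converges to the single path that produced the data.
\end{remark}

\subsection{Unknown Templates}

So far the template was known. For zero momentum, a second observed shape can replace this knowledge.

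\begin{theorem}\label{two}
Let $\theta$ have an arbitrary prior on admissible parameters with $m_0=0$, and let $S$ be a random rigid compact set. Let $g$ and $g'$ be two flows with parameter $\theta$, driven by independent Brownian motions $W$ and $W'$. The ordered pair of unlabelled shapes $(g_T(S),g'_T(S))$ determines the template $S$, the model $\vartheta$ and both histories.
\end{theorem}

\begin{proof}
The set $g_T(S)$ is rigid because $g_T$ is analytic. There is thus only one analytic diffeomorphism mapping it onto $g'_T(S)$, so the two shapes determine $g'_T\circ g_T^{-1}$.

Define a Brownian motion on $[0,2T]$ by
\[
\hat W_t=W_{T-t}-W_T\,,\qquad \hat W_{T+t}=W'_t-W_T\,,\qquad 0\le t\le T\,.
\]
By time reversal for Stratonovich flows \cite[Section 4.4]{Ku}, the flow $\hat g$ driven by $\hat W$ satisfies
\[
\hat g_t=g_{T-t}\circ g_T^{-1}\,,\qquad \hat g_{T+t}=g'_t\circ g_T^{-1}\,.
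\]
Theorem~\ref{main}, with final time $2T$, shows that $\hat g_{2T}=g'_T\circ g_T^{-1}$ determines $\vartheta$ and the whole history of $\hat g$. The displayed formulas give the two original histories, and $S=\hat g_T(g_T(S))$.
\end{proof}

In evolutionary applications, shapes evolve along a tree. Consider a finite metric tree whose root has degree at least two. Place a rigid shape at the root, and let it evolve along each edge by an independent flow with a common admissible parameter and $m_0=0$. The tree, the root shape and the parameter may all be random, provided they are independent of the Brownian motions.

\begin{corollary}
In this setting, the shapes at the leaves determine the unrooted metric tree up to a common scale factor, and the shape at every point of the tree.
\end{corollary}

\begin{proof}
Fix a leaf $o$, and consider the segment from $o$ to another leaf. By Brownian scaling, its unknown length $\ell$ can be absorbed into the amplitudes. The proof of Theorem~\ref{two} then determines $\ell Q$, together with the noise path and the shapes along the segment, parametrised proportionally to length. In particular, the ratios of the lengths of these segments are determined.

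The noise paths are restrictions of a single map from the tree to $\operatorname{span}\{\sigma_l\}$. Along any segment between two leaves, this map is a Brownian motion of dimension at least four, by Assumption~\ref{A1}. Any two points lie on such a segment, so the map is injective by \cite{DEK}. Two segments starting at $o$ therefore overlap exactly where their noise paths overlap, and this determines the tree.
\end{proof}

\subsection{Generic Noise Fields}

\begin{theorem}\label{generic}
Let $d\ge2$, $J\ge4$ and $m_0=0$, and fix a set of uniqueness $(x_n)$. For every $\sigma=(\sigma_1,\dots,\sigma_J)$ in a dense $G_\delta$ subset of the Schwartz space $\mathcal S(\R^d;\R^d)^J$, the landmarks $(g_T(x_n))_{n\ge1}$ determine $(W_t)_{0\le t\le T}$.
\end{theorem}

\begin{proof}
For rational $t\in[0,T]$, put
\[
  e_t(\sigma)=\inf_{n,\Phi}\ \E\big|W_t-\Phi\big(g_T(x_1),\dots,g_T(x_n)\big)\big|^2\,,
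\]
where $\Phi$ ranges over bounded continuous maps. This vanishes exactly when the landmarks determine $W_t$. Each $g_T(x_n)$ depends continuously in probability on $\sigma$, so $e_t$ is upper semicontinuous. The set where all $e_t$ vanish is thus a $G_\delta$.

By Theorem~\ref{main}, this set contains every linearly independent family of the form \eqref{fields} with $r=1$ that satisfies Assumption~\ref{A1}. We show that these families are dense. The translates of $k(x)=e^{-|x|^2/2}$ span a dense subspace of $\mathcal S$, since a tempered distribution $F$ annihilating them satisfies $\hat k\hat F=0$ and so vanishes. Hence families of the form \eqref{fields} with $r=1$ are dense.

Let $\mathbf e_1,\mathbf e_2$ be the first two coordinate vectors. By Remark~\ref{grids}, the family $\sigma^*$ consisting of
\[
\mathbf e_1k\,,\quad \mathbf e_2k\,,\quad \mathbf e_1k(\cdot-\mathbf e_1)\,,\quad \mathbf e_1k(\cdot-\mathbf e_2)\,,\quad \mathbf e_1k(\cdot-l\mathbf e_1)\ \ (5\le l\le J)
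\]
satisfies Assumption~\ref{A1}. It is also linearly independent. These properties are witnessed by finitely many non-zero minors. For any $\sigma$, the corresponding minors of $\sigma+\epsilon\sigma^*$ are polynomials in $\epsilon$ with non-zero leading coefficients. They are therefore non-zero for all small $\epsilon>0$, which proves density.
\end{proof}

\section{Discussion and Outlook}

For the Gaussian model under Assumptions~\ref{A1} and~\ref{A2}, a fully observed rigid shape leaves no uncertainty about the past or about the model. The uncertainty that bridge methods describe thus comes from the finite resolution of the data. By Corollary~\ref{singular}, a likelihood for a continuous family of these models must also refer to a restricted or noisy observation.

The reconstruction uses analytic continuation and exponentially small terms, and we have not obtained a stability estimate or a rate in Corollary~\ref{collapse}. Such a rate is needed to know how much of the history can be seen at a practical resolution.

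Several cases remain open. We have not treated the B-spline fields of \cite{AHS}, Gaussian fields of several widths, or momenta spread along a whole curve. Some condition on the noise is necessary: for commuting fields and $m_0=0$, the map $g_T$ depends only on $W_T$. The rank four in Assumption~\ref{A1} enters only through the absence of double points. We do not know whether lower order terms of the expansion would allow two or three noise fields.

\appendix

\section{The Far-Field Expansion}\label{app:expansion}

We prove Proposition~\ref{expansion}. Fix $\theta$ and stop all processes at the time $\tau$ of \eqref{tau}, with $\tau=T$ if $N=0$. Constants may depend on $\theta$, $L$ and the orders considered. The constructions for different $L$ agree on the events $\{\tau=T\}$, which increase to an event of probability one. It is thus enough to prove the estimates for the stopped processes.

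\subsection{The Coefficients}

For $y\in\R^d$, put
\begin{align*}
F_l(x,y)&=e^{-ax\cdot y-a|y|^2/2}f_l(x+y)\,,\\
U_t(x,y)&=\sum_ip_i(t)\,e^{bx\cdot q_i(t)}\,e^{-bx\cdot y-b|y-q_i(t)|^2/2}\,.
\end{align*}
The displacement $y_t=g_t(x)-x$ solves
\begin{align}
  dy_t=\varepsilon\sum_lF_l(x,y_t)\circ dW^l_t+\eta\,U_t(x,y_t)\,dt\,,\qquad y_0=0\,,
  \label{formal}
\end{align}
with $\varepsilon=e^{-a|x|^2/2}$ and $\eta=e^{-b|x|^2/2}$. Its It\^o form has the additional drift $\frac12\varepsilon^2\sum_l(F_l\cdot\nabla_y)F_l$.

Now regard $\varepsilon$ and $\eta$ as formal variables. Substitute
\[
y_t=\sum_{k+j\ge1}\varepsilon^k\eta^jY_{k,j}(t,x)
\]
into \eqref{formal}, and expand $F_l$ and $U_t$ at $y=0$. This defines the adapted processes $Y_{k,j}(t,x)$ recursively in $k+j$, for every $x\in\C^d$. The It\^o and Stratonovich forms give the same coefficients. We set $Y_{k,j}(x)=Y_{k,j}(T,x)$. Property (iii) follows at once.

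Call $w(q_i,p_i)e^{bx\cdot q_i}dt$ a \emph{velocity integrator} if $w$ is smooth and independent of $x$. We claim that each component of $Y_{k,j}(t,x)$ is a finite linear combination of terms
\begin{align}
  x^\beta e^{z\cdot x}I_t(x)\,,\qquad |\beta|\le k+j-1\,,\quad z\in\R^d\,,
  \label{structure}
\end{align}
where $I$ is an iterated It\^o integral with exactly $j$ velocity integrators, the others being among the $dW^l$ and $dt$.

Indeed, a product of iterated integrals is a sum of iterated integrals by It\^o's formula. The numbers of velocity integrators add, because these integrators have zero covariation with everything. The coefficient of $y^\gamma$ in $F_l$ or $U_t$ has polynomial degree at most $|\gamma|$ in $x$. Multiplying it by $|\gamma|$ earlier coefficients of total orders $n_1,\dots,n_{|\gamma|}$ produces a term of order $1+\sum n_\nu$. By induction, its degree is at most $|\gamma|+\sum(n_\nu-1)=\sum n_\nu$. In the It\^o correction, both the order and the bound on the degree are larger by one. This proves \eqref{structure}.

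The Burkholder--Davis--Gundy inequality gives, for every finite $m$,
\begin{align}
  \big\|\sup_t|Y_{k,j}(t,x)|\big\|_{L^m}\le Ce^{C|x|}\,,\qquad x\in\C^d\,.
  \label{moments}
\end{align}
Differentiation under the integrals shows that $Y_{k,j}$ is an entire function with values in $L^2$. By Cauchy's estimates, its Taylor coefficients satisfy $\|c_\beta\|_{L^2}\le C(C/|\beta|)^{|\beta|}$. Hence
\[
\sum_{\beta\ne0}|c_\beta|\Big(\frac{|\beta|}{2C}\Big)^{|\beta|}
\]
has finite expectation. The Taylor series therefore defines a version of $Y_{k,j}$ that is almost surely entire and of exponential type.

\subsection{The Remainder}

Let $x$ be real, give $\varepsilon$ and $\eta$ their actual values, and put $\zeta=\max(\varepsilon,\eta)\le1$. Let $y^{[n]}$ be the part of the formal series with $k+j\le n$. By \eqref{moments}, it is $O(e^{C|x|}\zeta)$ in every $L^m$.

The coefficients of the It\^o form of \eqref{formal} are $\sigma_l(x+y)$ and $(u_t+\frac12\sum_l\sigma_l\cdot\nabla\sigma_l)(x+y)$. Each of their derivatives in $y$ is bounded, uniformly in $x$, $y$ and $t\le\tau$. Evaluate them at $y^{[n]}$ and apply Taylor's formula of order $n$ at $y=0$. The Taylor remainder is $O(|y^{[n]}|^{n+1})$. In the Taylor polynomial, the terms of total order at most $n$ in $(\varepsilon,\eta)$ reproduce $dy^{[n]}$ by construction. The finitely many other terms are $O(e^{C|x|}\zeta^{n+1})$ in $L^2$.

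Thus $y^{[n]}$ solves the equation of $y$ up to errors of this size in the coefficients. Gronwall's lemma gives
\[
  \E\big|y_\tau-y^{[n]}_\tau\big|^2\le Ce^{C|x|}e^{-(n+1)\min(a,b)|x|^2}\,.
\]
Given $\rho$, choose a rational $\rho'>\rho$ smaller than every rate $ka+jb$ that exceeds $\rho$. Then choose $n$ with $(n+1)\min(a,b)>\rho'$. By Fubini's theorem, $y_\tau-y^{[n]}_\tau$ is almost surely square integrable against $e^{\rho'|x|^2}dx$. So is every term of $y^{[n]}_\tau$ whose rate exceeds $\rho$. This proves (i).

\subsection{The Noise Terms}

For $\eta=0$, the Stratonovich recursion involves only $a$, $x$ and the derivatives of $B_t$ at $x$. Stratonovich integrals are limits in probability of Riemann sums, so $(a,B)$ determines $Y_{k+1,0}$. By \eqref{structure}, this term is an exponential polynomial of degree at most $k$.

The coefficient of $y^\gamma$ in $F_l(x,y)$ equals $(-ax)^\gamma f_l(x)/\gamma!$, up to terms of polynomial degree less than $|\gamma|$. By the degree count above, those terms do not contribute to the top degree. We keep only the top degree in the recursion, and rename the polynomial variable $\xi$. This gives the recursion of the formal equation
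\[
  dy_t=\varepsilon\,e^{-a\xi\cdot y_t}\circ dB_t(x)\,,\qquad y_0=0\,.
\]
The chain rule gives $e^{a\xi\cdot y_t}=1+\varepsilon a\,\xi\cdot B_t(x)$. Hence
\[
  y_T=\sum_{k\ge0}\varepsilon^{k+1}(-a)^k\int_0^T\big(\xi\cdot B_t(x)\big)^k\circ dB_t(x)
\]
as formal series, which proves (ii).

\subsection{The Velocity Terms}

At imaginary arguments, each velocity integrator gains one inverse power of the frequency.

\begin{lemma}\label{oscillation}
Let $I$ be an iterated integral as in \eqref{structure}, with $j$ velocity integrators. For every finite $m$ and all $y\in\R^d$ with $|y|\ge1$,
\[
\big\|\sup_{t\le\tau}|I_t(\ii y)|\big\|_{L^m}\le C|y|^{-j}\,.
\]
\end{lemma}

\begin{proof}
We use induction on the number of integrations. All orders of magnitude below refer to the norms in the statement. If the outermost integrator is $dW^l$ or $dt$, the Burkholder--Davis--Gundy inequality gives the induction step. Otherwise,
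\[
I_t=\int_0^tZ\,w\,\mathcal E\,ds\,,\qquad \mathcal E_s=e^{\ii by\cdot q_i(s)}\,,
\]
where $Z$ is a shorter iterated integral with $j-1$ velocity integrators, possibly equal to $1$.

Put $\hat y=y/|y|$ and $G=w/(\hat y^TA(q_i)\hat y)$. By Assumption~\ref{A2}, the process $G$ and its It\^o coefficients are bounded up to $\tau$, uniformly in $\hat y$. It\^o's formula for $\mathcal E$ can be rearranged as
\[
  w\,\mathcal E\,ds=\frac{2\ii}{b|y|}\,G\mathcal E\,\hat y\cdot dq_i-\frac2{b^2|y|^2}\,G\,d\mathcal E\,.
\]
Since $Z=O(|y|^{1-j})$, the first term contributes $O(|y|^{-j})$ to $I$. For the second term, we integrate by parts:
\[
  \int_0^tZG\,d\mathcal E=ZG\mathcal E\big|_0^t-\int_0^t\mathcal E\,d(ZG)-[ZG,\mathcal E]_t\,.
\]
By induction, $Z$ and its $dW$-coefficients are $O(|y|^{1-j})$, while its $ds$-coefficient is $O(|y|^{2-j})$. The same bounds hold for $ZG$. As $|\mathcal E|=1$ and the $dW$-coefficients of $\mathcal E$ are $O(|y|)$, the right-hand side is $O(|y|^{2-j})$. Multiplication by $|y|^{-2}$ completes the induction.
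\end{proof}

Combining the lemma with \eqref{structure} gives
\[
\|Y_{k,j}(\tau,\ii y)\|_{L^2}\le C|y|^{k+j-1}|y|^{-j}=C|y|^{k-1}\,.
\]
Therefore $\E\int_{\mathbb A}|R^{-k}Y_{k,j}(\tau,\ii Ry)|^2dy\le CR^{-2}$ for $R\ge1$. This proves (iv) and completes the proof of Proposition~\ref{expansion}.

\section{Analytic Flows and Rigid Templates}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{existence}]
Let $h=\frac12\langle m,K*m\rangle$ be the Hamiltonian. We first show that every vector measure $m$ with at most $N$ atoms, and no other part, satisfies
\begin{align}
\|m\|^2_{H^{-N-d}}\le Ch\,,
\label{sobolev}
\end{align}
with $C$ independent of the positions of the atoms.

The Tur\'an--Nazarov inequality \cite{Na} concerns sums $\psi(s)=\sum_{i=1}^Nc_ie^{\ii\omega_is}$ with real $\omega_i$. For an interval $I$ and a measurable subset $E\subset I$ of positive measure, it states that
\[
\sup_I|\psi|\le(C|I|/|E|)^{N-1}\sup_E|\psi|\,,
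\]
with an absolute constant $C$. Take for $E$ the subset of $[1,2]$ where $|\psi|^2\le2\int_1^2|\psi|^2$, which has measure at least $1/2$. This gives
\[
|\psi(s)|^2\le C(1+s)^{2N-2}\int_1^2|\psi|^2\,,\qquad s\ge0\,.
\]
Apply this to the components of $\hat m$ along each ray from the origin, and integrate in polar coordinates. We obtain $\|m\|^2_{H^{-N-d}}\le C\int_{\mathbb A}|\hat m|^2$. This implies \eqref{sobolev} because $\hat K>0$.

The drift in \eqref{landmarks} preserves $h$. The $l$-th noise field changes $m$ at the rate $\mathcal L_lm$, where $\mathcal L_l$ is the adjoint of $v\mapsto\sigma_l\cdot\nabla v-v\cdot\nabla\sigma_l$. Hence
\begin{align*}
dh&=\sum_l\langle\mathcal L_lm,K*m\rangle\,dW^l_t\\
&\quad+\frac12\sum_l\Big(\langle\mathcal L_l^2m,K*m\rangle+\langle\mathcal L_lm,K*\mathcal L_lm\rangle\Big)dt\,.
\end{align*}
Convolution with $K$ is bounded between any two Sobolev spaces. By \eqref{sobolev}, all these coefficients are thus bounded by $Ch$. It follows that $h$ is almost surely bounded up to the minimum of $T$ and the explosion time. Also $\|u_t\|_{C^n}\le C_nh^{1/2}$ for every $n$. While $h$ stays below a given level, the coefficients in \eqref{landmarks} therefore grow at most linearly, and there is no explosion. By \cite[Theorem 4.6.5]{Ku}, $g_t$ is a flow of smooth diffeomorphisms.

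The fields $\sigma_l$ and $u_t$ extend to entire maps whose derivatives are bounded on $|\operatorname{Im}z|\le2$. Multiply them by a smooth cut-off in $\operatorname{Im}z$ that is supported in this strip and equals one for $|\operatorname{Im}z|\le1$. The resulting fields generate a smooth flow $G_t$ on $\C^d=\R^{2d}$ that extends $g_t$. The random set
\[
\mathcal D=\Big\{z:\sup_{t\le T}|\operatorname{Im}G_t(z)|<1\Big\}
\]
is open and contains $\R^d$. For fixed $z$, until $|\operatorname{Im}G_t(z)|$ reaches one, the Jacobian $DG_t(z)$ solves a linear equation with complex linear coefficients. It is thus complex linear. Almost surely, this applies to $DG_T(z)$ at all rational points of $\mathcal D$, and so on all of $\mathcal D$ by continuity. Hence $G_T$ is holomorphic on $\mathcal D$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{rigid}]
Fix a countable family of closed coordinate discs whose interiors form a basis of $M$. For disjoint discs $I,I'$ and $n\ge1$, let $\mathcal F(I,I',n)$ be the set of embeddings $\gamma$ with the following property. There is a holomorphic map $\psi$ on the $1/n$-neighbourhood of $\gamma(I)$ in $\C^d$, real at real points and bounded by $n$, such that
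\[
|\det D\psi|\ge1/n\ \text{ on }\gamma(I)\,,\qquad \psi(\gamma(I))\subset\gamma(I')\,.
\]
This set is closed by Montel's theorem.

It also has empty interior. Indeed, by polynomial approximation in charts, any embedding can be perturbed so that neighbourhoods of $I$ and $I'$ have analytic images. Adding a small normal bump inside $I$ then makes the image non-analytic at a point of $\gamma(\operatorname{int}I)$. For the resulting embedding no $\psi$ exists, since the local preimage of an analytic hypersurface under $\psi$ would be analytic.

Let $\gamma$ lie outside all these sets, and put $S=\gamma(M)$. No open piece of $S$ is analytic, for otherwise a translation in analytic coordinates flattening that piece would put $\gamma$ in some $\mathcal F(I,I',n)$.

Suppose that a non-zero analytic function vanishes on $S$, and let $k\ge1$ be its least order of vanishing there. One of its derivatives of order $k-1$ then vanishes on $S$ and has non-zero gradient at some point of $S$. This makes $S$ analytic near that point, a contradiction. Every sequence dense in $S$ is therefore a set of uniqueness.

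Finally, let $\psi$ be an analytic diffeomorphism preserving $S$. If it moved a point of $S$, it would map a small disc $\gamma(I)$ into a disjoint disc $\gamma(I')$, which is excluded. Hence $\psi$ is the identity on $S$, and so on $\R^d$.
\end{proof}

\end{document}
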